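# Geodesic Distance Filtering Identifies Every Closed Surface and Every Closed Negatively Curved Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-filtering networks such as GRED group nodes by their shortest distance to a target and use no positional encoding. On finite graphs they lose information, already at six nodes. We prove that in the continuum limit they lose none on large classes of shapes. With unrestricted depth, width and filter range, the outputs at a single point determine any closed connected smooth Riemannian surface up to isometry, together with the point and any continuous input signal. The same holds in every dimension for closed connected manifolds of negative sectional curvature, and for generic metrics or signals. Consequently, GRED approximates every continuous function on a compact family of such shapes, on all sufficiently fine uniform graph discretizations. Long range is necessary: for every $\alpha<\sqrt3/2$, filters reaching an $\alpha$-fraction of the diameter confuse a continuum of surfaces at every depth. We give no bound on network size.

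## 1. Introduction

A graph network should be able to perceive the global shape of its input. Message passing acts locally, and graph transformers usually receive shape information through a positional encoding. GRED (Ding et al., 2024) offers another route. Each node sums the features at each distance from itself, and a linear recurrence encodes the resulting sequence. The model performs well without positional encoding, notably on spatial graphs built from images.

The known guarantee is that GRED is more expressive than the 1-WL test. This leaves open the question behind its design: *does aggregation by distance retain the whole structure of the input?* On arbitrary graphs it does not. The triangular prism and $K_{3,3}$ are both 3-regular of diameter two, so all twelve nodes receive the same output.

Many graphs, however, discretize a shape, and the target depends on the shape alone. Hop distance then approximates geodesic distance, and the question becomes one of Riemannian geometry. The main difficulty is global. Two manifolds can be assembled from identical local pieces in different ways, as hyperbolic surfaces of equal genus are. They can even share their Laplace spectrum (Vignéras, 1980; Sunada, 1985).

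We show that distance filters recover both the pieces and their assembly. Short-range filters produce the Laplacian, and propagation of singularities then leads to a common universal cover of two indistinguishable inputs. Long-range filters detect where a growing ball meets itself, which determines the covering group. This last step uses the fact that geodesics, unlike shortest paths in a graph, cannot branch.

Our contributions are the following.

- We prove that distance filtering is a complete isometry invariant of closed connected smooth surfaces with continuous signals, with no assumption on genus, orientability or symmetry. We prove the same in all dimensions under negative curvature or genericity (Theorem 4.1).
- We deduce that GRED without positional encoding is universal on fine uniform discretizations of compact families of these shapes (Corollary 4.2).
- We show that, in this limit, depth and global pooling cannot compensate for truncating the filter (Proposition 4.3).

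## 2. Related Work

**Distance-based networks.** Aggregation by distance also appears in Abboud et al. (2022) and Feng et al. (2022). Zhang et al. (2023) study the associated color refinement and its failures on finite graphs. For Euclidean point clouds, distance-based message passing is incomplete (Pozdnyakov & Ceriotti, 2022), while refinement on tuples is complete (Delle Rose et al., 2023). Universality theorems for equivariant convolutional networks (Yarotsky, 2018; Kumagai & Sannai, 2020) concern signals on a fixed domain. In our setting the domain is unknown, and states live on single points.

**Shape invariants.** The distributions of distance matrices of $k$ random points, for all $k$, determine a metric measure space (Gromov, 1999). The closest work to ours concerns the much smaller *local distance distributions* of Mémoli (2011), which are what one distance-filtering layer sees on a constant signal. Mémoli & Needham (2022) pose inverse problems for distance distributions and prove, among other results, rigidity for spheres. Chen et al. (2022) relate iterated refinement to Gromov–Wasserstein distances. The heat kernel signature detects isometries when the spectrum is simple (Sun et al., 2009). To our knowledge, iterated distance distributions were not previously known to determine all surfaces, or even all hyperbolic ones.

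**Laplacian algebras.** Mendes & Radeschi (2020) relate polynomial algebras closed under the Laplacian to equidistant partitions of spheres. Lin et al. (2025) study this relation on compact homogeneous spaces. We borrow their viewpoint, including the orthogonal projection onto such an algebra. Our manifolds carry no polynomial structure, so we use propagation of singularities and classical Dirichlet cells.

## 3. Architecture

**Preliminaries.** An *attributed space* is a compact metric space $(M,d)$ with a fully supported Borel probability measure $\mu$ and a continuous signal $f:M\to\mathbb R^q$. Constant signals are allowed. We use two kinds.

- An *attributed manifold* is a connected smooth Riemannian manifold that is closed (compact and without boundary), with geodesic distance and normalized volume.
- A finite connected graph with *hop length* $\rho$ carries $\rho$ times the hop distance and the uniform measure on its node set $V$.

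**Distance-filtering layer.** Starting from $h^{(0)}=\phi_0\circ f$, a network computes

$$h^{(\ell)}(x)=\phi_\ell\Big(h^{(\ell-1)}(x),\ \int_M\kappa_\ell(d(x,y))\,h^{(\ell-1)}(y)\,d\mu(y)\Big),\tag{1}$$

where the maps $\phi_\ell$ and the matrix-valued kernels $\kappa_\ell$ are continuous. A *feature* is a scalar output of a finite network. Two points, possibly of different spaces, have the same *color* if all features agree on them.

**Relation to GRED.** Take $\kappa(t)=\sum_{j=1}^J C_je^{-jt}$. On a graph, the integral in (1) is

$$\sum_{j=1}^J C_j\sum_{k=0}^K\lambda_j^k\,\frac1{|V|}\sum_{u\in\mathcal N_k(v)}h_u,\qquad\lambda_j=e^{-j\rho},\tag{2}$$

where $\mathcal N_k(v)$ is the set of nodes $k$ hops from $v$ and $K$ is the hop diameter. This is the unrolled diagonal recurrence of Ding et al. (2024). An additional eigenvalue $0$ supplies the node's own state. We therefore call (1) a *GRED model* when the kernels have this form and the $\phi_\ell$ are MLPs. We omit layer normalization. The weights depend on the graph only through $\rho$ and $|V|$.

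**Stability.** Pointed attributed spaces $(M,x)$ and $(M',x')$ are *$\eta$-close* if some closed relation $R\subset M\times M'$ has the following properties:

- it contains $(x,x')$ and projects onto both factors;
- corresponding distances and signal values differ by at most $\eta$;
- some coupling of $\mu$ and $\mu'$ gives it mass at least $1-\eta$.

This defines the Gromov–Hausdorff–Prokhorov topology with signals and base points. Each feature is uniformly continuous on spaces with bounded diameter and signal. To see this, induct on the layers and compare the two integrals in (1) through the coupling.

For example, sample $N$ uniform points from an $n$-manifold and join those within distance $\rho_N$, where $\rho_N\to0$ and $N\rho_N^n/\log N\to\infty$. With hop length $\rho_N$, these graphs converge almost surely to the manifold.

## 4. Expressiveness Analysis

We say that an attributed manifold $M$ is *identified* if the following holds for every attributed manifold $M'$. Whenever $x\in M$ and $x'\in M'$ have the same color, there is an isometry $\psi:M\to M'$ with $\psi(x)=x'$ and $f'\circ\psi=f$. In particular, the color classes of $M$ are then exactly the orbits of its signal-preserving isometries.

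**Theorem 4.1 (Completeness of distance filtering).** *Let $M$ be an attributed manifold of dimension $n\ge2$.*

*(a) If $n=2$, then $M$ is identified.*

*(b) If $M$ has negative sectional curvature, then $M$ is identified.*

*(c) There is an open dense set of smooth metrics for which $M$ is identified with every signal. For each metric, there is an open dense set of continuous signals with which $M$ is identified.*

Appendix A contains the proof. The theorem transfers to graphs as follows.

**Corollary 4.2 (Universality of GRED).** *Let $\mathcal K$ be a compact set of pointed attributed manifolds covered by Theorem 4.1. Let $\Phi:\mathcal K\to\mathbb R$ be continuous and let $\varepsilon>0$. There are $\eta>0$ and a GRED model such that, on every pointed graph $\eta$-close to some $(M,x)\in\mathcal K$, the output at the marked node is within $\varepsilon$ of $\Phi(M,x)$.*

*Proof.* Features form an algebra of continuous functions on $\mathcal K$ containing the constants. By Theorem 4.1 they separate nonisomorphic members. Stone–Weierstrass gives a feature within $\varepsilon/3$ of $\Phi$. By stability, this feature changes by at most $\varepsilon/3$ on $\eta$-close spaces, for some $\eta\le1$.

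All these spaces have uniformly bounded diameters and hidden states. On a bounded interval the functions $e^{-jt}$, $j\ge1$, have dense span, and MLPs approximate continuous maps on compact sets. We can therefore replace the feature by a GRED model at a further cost of $\varepsilon/3$. ∎

For instance, $\mathcal K$ may consist of one smooth surface with a $C^\infty$-compact set of metrics, a closed bounded set of uniformly Lipschitz signals, and all base points. Graph-level targets are those that do not depend on $x$.

Ding et al. (2024) suggest reducing cost by using a smaller $K$ and more layers. In the continuum this destroys completeness.

**Proposition 4.3 (Depth cannot replace range).** *For every $\alpha<\sqrt3/2$, there are $R>0$ and a continuum of pairwise nonisometric flat tori, each with $R>\alpha\operatorname{diam}$ and zero signal, on which every network with kernels constant on $[R,\infty)$ gives the same output.*

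*Proof.* The injectivity radius of the hexagonal torus is $\sqrt3/2$ times its diameter. Consider unit-area tori close to it, and choose $R$ below all their injectivity radii and above $\alpha$ times all their diameters. The integral of $\kappa(d(x,\cdot))$ is then independent of both $x$ and the torus. By induction, so is every hidden state. ∎

These kernels include global mean pooling. The conclusion also survives adding spectral filters, since they multiply constants by a fixed scalar.

## 5. Conclusion

In the continuum limit, distance filtering retains all intrinsic information about closed surfaces and closed negatively curved manifolds. On compact families of these shapes, positional encoding is unnecessary for approximation, while long filter range is necessary in general. Our results give no rates in depth, width or resolution. They do not cover boundaries, nonuniform sampling, or arbitrary manifolds of dimension at least three.

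## A. Proof of Theorem 4.1

Fix $x\in M$ and $x'\in M'$ of the same color. Put $Z=M\sqcup M'$, and let $c$ be the quotient map from $Z$ to its compact metrizable space of colors. Distances and filter integrals are always taken within one component. A function on $Z$ is *basic* if it is constant on color classes. The signal is basic, so it suffices to find a color-preserving isometry taking $x$ to $x'$.

### A.1. Basic functions

**Lemma A.1.** *The manifolds $M$ and $M'$ have the same dimension and volume. Moreover:*

*(i) If $c(y)=c(y')$, the maps $(d(y,\cdot),c)$ and $(d(y',\cdot),c)$ push volume forward to the same measure and have the same image. In particular, distance to a nonempty closed union of color classes is basic.*

*(ii) Smooth basic functions are uniformly dense among continuous basic functions. They are closed under $\Delta$ and under $(w,w')\mapsto\langle\nabla w,\nabla w'\rangle$. Scalar curvature is basic.*

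*(iii) The $L^2$-closure $\mathcal B$ of the complex-valued continuous basic functions is invariant under $U_t=e^{-it\sqrt{-\Delta}}$.*

*Proof.* By Stone–Weierstrass, features are dense among continuous basic functions. Hence

$$T_\kappa w(y)=\int\kappa(d(y,z))\,w(z)\,d\mu(z)$$

is basic whenever $w$ is continuous and basic. This proves the equality of measures in (i) for normalized volume. The images are the supports of these measures.

In particular, $\mu(B(y,r))$ is basic. With $S$ the scalar curvature,

$$\mu(B(y,r))=\frac{\omega_nr^n}{\operatorname{vol}M}\Big(1-\frac{S(y)}{6(n+2)}r^2+o(r^2)\Big).$$

So the dimensions and volumes agree, and $S$ is basic.

Choose a smooth $\kappa\ge0$, supported in $[0,1]$ and equal to $1$ near $0$. Write $T_r=T_{\kappa(\cdot/r)}$. For small $r$, the function $T_rw/T_r1$ is smooth, and it tends uniformly to $w$. Taylor expansion in normal coordinates gives a constant $A_n>0$ such that, for smooth $w$,

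$$L_rw:=A_nr^{-n-2}(T_rw-wT_r1)\longrightarrow\Delta w$$

uniformly. Together with $2\langle\nabla w,\nabla w'\rangle=\Delta(ww')-w\Delta w'-w'\Delta w$, this proves (ii).

Each $L_r$ is bounded, self-adjoint and preserves $\mathcal B$. It therefore commutes with the orthogonal projection $P$ onto $\mathcal B$. For Laplace eigenfunctions $\varphi,\varphi'$, let $r\to0$ in

$$\langle PL_r\varphi,\varphi'\rangle=\langle P\varphi,L_r\varphi'\rangle.$$

We get $\langle P\varphi,\varphi'\rangle=0$ when the eigenvalues differ. Thus $P$ preserves eigenspaces, which proves (iii). ∎

The gradients at $y$ of smooth basic functions form the *horizontal space* at $y$. Its dimension is the *rank*. The rank is lower semicontinuous, and it is basic because Gram matrices of gradients are basic.

Call a point *regular* if the rank is constant near it. Regular points form an open dense set, which is a union of color classes by Lemma A.1(i). Near a regular point of rank $k$, choose smooth basic functions $p=(w_1,\dots,w_k)$ with independent gradients. Every smooth basic function is locally a function of $p$. Hence the color classes are locally the level sets of $p$.

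**We may assume that $x$ and $x'$ are regular.** Indeed, take regular points $x_j\to x$. Lemma A.1(i) provides $x'_j\to x'$ with $c(x'_j)=c(x_j)$. Color-preserving isometries taking $x_j$ to $x'_j$ have a convergent subsequence, and its limit takes $x$ to $x'$.

### A.2. Colors along geodesics

We identify vectors with covectors and use the propagation theorem (Hörmander, 1985, §23.1): *on a closed Riemannian manifold, the wave front set $\operatorname{WF}(U_tu)$ is the image of $\operatorname{WF}(u)$ under the unit-speed geodesic flow for time $t$.*

**Lemma A.2.**

*(i) If the velocity of a geodesic lies in $\operatorname{WF}(u)$ at some time, for some $u\in\mathcal B$, then the geodesic is horizontal at every regular point it meets. This applies to every geodesic that is horizontal somewhere.*

*(ii) If $y,y'$ are regular points of the same color and $w$ is smooth and basic, then $\exp_y(\nabla w)$ and $\exp_{y'}(\nabla w)$ have the same color.*

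*Proof.* Choose $p$ as above at a regular point $y$. It also serves at any $y'$ of the same color. By Lemma A.1(i), every point near $y$ has a point of the same color equally near $y'$. Thus, on fixed small neighborhoods of $y$ and $y'$, each smooth basic function is the *same* function of $p$.

Passing to $L^2$-limits, every $u\in\mathcal B$ equals $F\circ p$ on both neighborhoods, with a single $F$. For a submersion, $\operatorname{WF}(F\circ p)=p^*\operatorname{WF}(F)$. So $\operatorname{WF}(u)$ is horizontal at regular points, and

$$\nabla w(y)\in\operatorname{WF}(u)\iff\nabla w(y')\in\operatorname{WF}(u).\tag{3}$$

The first assertion of (i) follows from propagation and Lemma A.1(iii). For the second, any nonzero horizontal vector $\nabla w(y)$ lies in the wave front set of $u_0=|w-w(y)|\in\mathcal B$.

For (ii), put $t=|\nabla w(y)|=|\nabla w(y')|$, which we may assume is positive. Suppose the two endpoints have different colors. Choose a smooth basic $\chi$ equal to $1$ near the first and $0$ near the second. The function $U_{-t}(\chi U_tu_0)$ belongs to $\mathcal B$. Its wave front set contains $\nabla w(y)$ but not $\nabla w(y')$, contradicting (3). ∎

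### A.3. Dirichlet cells

A *common cover* of $y,y'\in Z$ is a simply connected manifold $X$ with Riemannian coverings $\pi,\pi'$ of their components, such that $c\circ\pi=c\circ\pi'$ and some base point lies over both $y$ and $y'$. We pull colors and regularity back to $X$.

Let $G$ be the group of color-preserving isometries of $X$, and let $G_o$ be the stabilizer of $o\in X$. The deck groups $\Gamma,\Gamma'$ are subgroups of $G$. **Our goal is a common cover of $x,x'$ with $\Gamma=\Gamma'$.**

We will also use the following observation. If all pairs of regular points of $M$ with equal color have common covers, then $G$ is transitive on each regular color class of $X$. This follows from uniqueness of pointed universal covers.

For a group $\Gamma$ of isometries with a locally finite orbit $\Gamma o$, define

$$D_\Gamma(o)=\{y:d(y,o)\le d(y,s)\text{ for all }s\in\Gamma o\}.$$

The set equidistant from two distinct points has measure zero. Indeed, at almost every point of this set the two distance functions are differentiable with equal gradients, which would force the two points to coincide. Thus $D_\Gamma(o)$ has null boundary. It is also the closure of its interior, since a minimizing segment from $o$ to one of its points lies in the interior until its endpoint.

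For a deck group, the cell is a fundamental domain on which the covering preserves distance from $o$. Lemma A.1(i) therefore gives, for every $o\in X$,

$$(d(o,\cdot),c)_*\operatorname{vol}|_{D_\Gamma(o)}=(d(o,\cdot),c)_*\operatorname{vol}|_{D_{\Gamma'}(o)}.\tag{4}$$

For a subgroup $H\subset\Gamma$, put

$$\delta_{\Gamma,H}(o)=d(o,\Gamma o\setminus Ho),\qquad W_{\Gamma,H}(o)=\operatorname{int}D_H(o)\setminus D_\Gamma(o),$$

with $d(o,\emptyset)=\infty$.

**Lemma A.3.** *Suppose $\delta=\delta_{\Gamma,H}(o)$ is finite. The points of $\overline{W_{\Gamma,H}(o)}$ nearest to $o$ are exactly the midpoints of segments of length $\delta$ from $o$ to $\Gamma o\setminus Ho$. Each such midpoint determines the far endpoint.*

*Proof.* Every $y$ in the closure satisfies $d(y,s)\le d(y,o)$ for some $s\in\Gamma o\setminus Ho$. Hence $\delta\le2d(o,y)$, with equality only at a midpoint as described.

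Conversely, let $m$ be the midpoint of such a segment from $o$ to $s$. For $h\in H$ we have $d(ho,s)\ge\delta$, so $d(ho,m)\ge\delta/2$. In the case of equality, $ho$ is the point at distance $\delta$ along the geodesic from $s$ through $m$, so $ho=o$. Thus $m\in\operatorname{int}D_H(o)$. Points just beyond $m$ are closer to $s$ than to $o$, and so lie in $W_{\Gamma,H}(o)$.

Finally, the minimizing segment from $o$ to $m$ is unique, and doubling it gives $s$. ∎

**Lemma A.4.** *In a common cover, the following hold.*

*(i) If $H\subset\Gamma\cap\Gamma'$, then $\delta_{\Gamma,H}=\delta_{\Gamma',H}$ on $X$.*

*(ii) If $g\in G$ normalizes $H\subset\Gamma$, then $\delta_{\Gamma,H}\circ g=\delta_{\Gamma,H}$.*

*(iii) Let $\Gamma_1,\Gamma_2\subset G$ have locally finite orbits of $o$ and the same cell at $o$. If $G_o\subset\Gamma_1$, then $\Gamma_2\subset\Gamma_1$.*

*Proof.* By (4), the open sets $W_{\Gamma,H}(o)$ and $W_{\Gamma',H}(o)$ have the same volume inside every ball about $o$. Lemma A.3 gives (i). Applying (i) to the coverings $\pi$ and $\pi g$ gives (ii).

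For (iii), let $H=\Gamma_1\cap\Gamma_2$. If $\gamma\in\Gamma_2$ and $\gamma o\in\Gamma_1o$, then $\gamma\in\Gamma_1G_o=\Gamma_1$. Hence $\Gamma_1o\cap\Gamma_2o=Ho$, and it suffices to show $\Gamma_2o=Ho$. Otherwise $W_{\Gamma_1,H}(o)=W_{\Gamma_2,H}(o)$ is nonempty. By Lemma A.3, a nearest point of its closure determines a point of $(\Gamma_1o\cap\Gamma_2o)\setminus Ho$, a contradiction. ∎

### A.4. Full rank

**Proposition A.5.** *If some point of $Z$ has rank $n$, a color-preserving isometry takes $(M,x)$ to $(M',x')$.*

*Proof.* Both components contain an open set of points of rank $n$. From any regular point, the geodesics meeting this set have a nonempty open set of initial directions. These are horizontal by Lemma A.2(i). So every regular point has rank $n$.

Let $r_0$ be the injectivity radius of $Z$. For regular $y,y'$ of equal color, the rule $I\nabla w(y)=\nabla w(y')$ defines a linear isometry. By Lemma A.2(ii), the map

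$$\psi=\exp_{y'}\circ I\circ\exp_y^{-1}$$

preserves colors on $B(y,r_0)$. At a regular point, $\psi$ preserves local coordinates $w_1,\dots,w_n$ and the inverse metric $\langle\nabla w_i,\nabla w_j\rangle$. By density, it is a local isometry on the whole ball.

Any color-preserving local isometry taking $y$ to $y'$ has differential $I$, so it agrees with $\psi$ near $y$. Since regular points are dense, every germ of a color-preserving local isometry extends to a ball of radius $r_0/2$. Such germs therefore continue along all paths. By monodromy they give local isometries from the complete universal cover, and these are coverings. Thus all regular pairs of equal color have common covers.

Take a common cover of $x,x'$ with base point $o$. An element of $G_o$ fixes every horizontal vector at $o$, so $G_o$ is trivial. Regular color classes are discrete $G$-orbits, so $G$ is countable. Outside a null union of equidistant sets, the numbers $d(o,gy)$, $g\in G$, are pairwise distinct. Hence $(d(o,\cdot),c)$ is injective on a Borel set of full measure in the regular set.

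Restricting (4) to regular colors shows that $D_\Gamma(o)$ and $D_{\Gamma'}(o)$ agree almost everywhere on an open dense set. Both are closures of their interiors, so they are equal. Lemma A.4(iii), applied both ways, gives $\Gamma=\Gamma'$. ∎

### A.5. Proof of parts (b) and (c)

In each case we find a point of rank $n$.

**Negative curvature.** Let $X$ be the universal cover of $M$, let $o$ lie over $y\in M$, and put $\delta(y)=\min_{\gamma\ne1}d(o,\gamma o)$. By Cartan–Hadamard, $\operatorname{vol}B_X(o,r)$ is smooth for $r>0$. The difference

$$\operatorname{vol}B_X(o,r)-\operatorname{vol}B_M(y,r)$$

vanishes for $r\le\delta(y)/2$. At $r=\delta(y)/2+\epsilon$ it is at least a constant times $\epsilon^n$, because an $\epsilon$-ball about the midpoint of a shortest loop is covered twice. So $\delta(y)/2$ is the first radius at which $\operatorname{vol}B_M(y,r)$ is not smooth. In particular, the color of $y$ determines $\delta(y)$.

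The minimum set $\Sigma$ of $\delta$ is the union of the finitely many shortest closed geodesics. It is a union of color classes of $M$, so $d(\cdot,\Sigma)$ extends to a continuous basic function on $Z$. Away from finitely many crossings, this function is locally the norm of the normal Fermi coordinate. Its wave front set contains every nonzero normal vector there. By Lemma A.2(i), and by continuity at crossings, every geodesic leaving $\Sigma$ orthogonally is horizontal at all regular points.

Lift one shortest closed geodesic to an axis in $X$. The attracting fixed points of deck transformations are dense in the ideal boundary. Moreover, the powers of such a transformation send every geodesic not ending at its repelling point to its attracting point (see Eberlein & O'Neill, 1973). Since two axes of deck transformations that share one endpoint coincide, translates of our axis shrink to a dense set of ideal points.

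The perpendiculars from a regular point to these translates therefore have a dense set of directions. All are horizontal, so the rank is $n$.

**Generic metrics.** Fix $y\in M$. Independence of the horizontal vectors $\nabla\Delta^{j-1}S(y)$, $1\le j\le n$, is an open condition on the metric. To prove density, multiply the metric by $e^{2\varphi}$, where $\varphi(z)=\langle v,z\rangle|z|^{2j}$ in normal coordinates near $y$. The leading change in $S$ is $-2(n-1)\Delta\varphi$. This leaves the first $j-1$ vectors unchanged and adds a nonzero multiple of $v$ to the $j$th. Successive small perturbations make all $n$ independent.

**Generic signals.** Choose nonzero smooth kernels $\kappa_1,\dots,\kappa_n$ supported in disjoint intervals of positive radii below the injectivity radius of $M$. With $f_1$ the first channel, the map $f\mapsto(\nabla T_{\kappa_j}f_1(y))_{j\le n}$ is a continuous linear surjection onto $(T_yM)^n$. The preimage of the set of bases is open and dense. ∎

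### A.6. Proof of part (a)

Let $n=2$. By Proposition A.5, we may assume that the maximum rank is zero or one.

**Rank zero.** The color is constant. So $M$ and $M'$ have the same constant curvature and the same area. Negative curvature is excluded by Section A.5. In positive curvature, both are round spheres or both are projective planes, and these are homogeneous.

In curvature zero, take $X=\mathbb R^2$, and let $\Lambda$ be the translation subgroup of $\Gamma$. If $\Gamma$ contained glide reflections, $\delta_{\Gamma,\Lambda}$ would attain its minimum only on their countably many axes. But it is translation invariant by Lemma A.4(ii). Thus $\Gamma$, and likewise $\Gamma'$, is a lattice.

By Lemma A.4(i) with $H=1$, we can rotate $\Gamma'$ so that the lattices share a shortest vector $u$. With $H=\mathbb Zu$, the shortest vectors $v\in\Gamma\setminus H$ and $v'\in\Gamma'\setminus H$ have equal length. The pairs $(u,v)$ and $(u,v')$ are bases spanning equal areas. So the lattices are congruent. Flat tori are homogeneous, which finishes this case.

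**Rank one: the common cover.** The color is not constant on any open set, since distance to another color class is basic and is not locally constant. Hence regular points have rank one, and regular color classes are finite unions of closed embedded curves.

Choose a smooth basic $w$ with $|\nabla w(x)|=1$. Parametrize the curve through $x$ by arclength as $L(\theta)$, $\theta\in\mathbb R$, with $L(0)=x$. Put

$$\Psi(t,\theta)=\exp_{L(\theta)}(t\nabla w),$$

and define $\Psi'$ at $x'$ in the same way. By Lemma A.2(ii), $c\circ\Psi=c\circ\Psi'=C(t)$ depends only on $t$.

The Gauss curvature is basic. The geodesic curvature $\operatorname{div}(\nabla w/|\nabla w|)$ is constant on the color class of $x$, by Lemma A.1(ii). The Jacobi equation now shows that both maps pull the metric back to

$$dt^2+a(t)^2d\theta^2,\qquad a(0)=1,\tag{5}$$

with the same smooth function $a$. Its zeros are simple, so $C$ is nonconstant on every interval.

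**Spheres and projective planes.** Suppose $a$ has a zero. After changing the sign of $w$ if needed, let $t_0$ be its largest negative zero. Then $\Psi(t_0,\cdot)$ is a single point $z$, and the velocities $\partial_t\Psi(t_0,\cdot)$ sweep its unit circle at speed $|a'(t_0)|$. Thus $\exp_z$ pulls back a rotationally symmetric metric and the radial coloring $C(t_0+r)$. We get the same data from $M'$.

If $a$ had no later zero, $\exp_z$ would be a covering by a plane. Its origin would be the only one-point component of a color class, so every deck transformation would fix it. The deck group would be trivial, contradicting compactness.

Let $t_1$ be the next zero. Going once around $z$ goes $|a'(t_1)/a'(t_0)|$ times around $\Psi(t_1,\cdot)$, so this ratio is an integer. By symmetry its reciprocal is an integer too, and it equals $1$. Hence a sphere of revolution covers both surfaces. After a rotation, it is a common cover of $x,x'$.

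A nontrivial deck transformation must exchange the two poles, so each deck group has order at most two. The only pole-exchanging involutive isometry without fixed points is $(r,\vartheta)\mapsto(t_1-t_0-r,\vartheta+\pi)$. Equality of areas gives $\Gamma=\Gamma'$.

**The remaining case.** Suppose $a>0$. Then $X=\mathbb R^2$ with metric (5) is complete, and it is a common cover with base point $(0,0)$. The construction of a common cover applies to all regular pairs of equal color, so regular color classes are $G$-orbits.

The components of color classes are the *levels* $t=\text{const}$. Each $g\in G$ therefore has the form

$$(t,\theta)\mapsto(\pm t+\alpha,\ \nu\theta+\alpha'),\qquad|\nu|\,a(\pm t+\alpha)=a(t).$$

The group $\Gamma$ contains the $\theta$-translation by the length of $L$. Conjugating it and using discreteness gives $|\nu|=1$ on $\Gamma$. Cocompactness then makes $a$ periodic, and comparing maxima gives $|\nu|=1$ on all of $G$.

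The group $G$ contains all $\theta$-translations and the reflection $\sigma(t,\theta)=(t,-\theta)$. Its action on the $t$-line is discrete, since it preserves the nonconstant continuous map $C$.

*No deck transformation reverses $\theta$.* A map reversing both coordinates has a fixed point. So if $\Gamma$ reverses $\theta$, every element outside its translation subgroup $\Lambda$ has the form $(t+\alpha,-\theta+\alpha')$. This moves each point by at least $|\alpha|$, with equality exactly when $\theta=\alpha'/2$. Thus $\delta_{\Gamma,\Lambda}$ attains its minimum at only countably many values of $\theta$, contradicting Lemma A.4(ii). The same applies to $\Gamma'$.

Now let $t_0$ be a global minimum of $a$, and put $o=(t_0,0)$. The stabilizer $G_o$ is generated by $\sigma$ and, if it belongs to $G$, by $\iota(t,\theta)=(2t_0-t,\theta)$. Write $D=D_\Gamma(o)$ and $D'=D_{\Gamma'}(o)$.

**Lemma A.6.** *Almost everywhere on the regular set,*

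$$\sum_{g\in G_o}\mathbf 1_{gD}=\sum_{g\in G_o}\mathbf 1_{gD'}.\tag{6}$$

*Proof.* For $|p|<a(t_0)$, the functions $p\theta\pm\int_{t_0}^t\sqrt{1-p^2/a^2}$ have unit gradient on $X$. Their gradient lines are therefore minimizing geodesics. For $p\ge0$, the line from $o$ reaches a level $t\ne t_0$ at coordinate and distance

$$\theta=\Big|\int_{t_0}^t\frac{p}{a\sqrt{a^2-p^2}}\Big|,\qquad s=\Big|\int_{t_0}^t\frac{a}{\sqrt{a^2-p^2}}\Big|.$$

Both diverge as $p\uparrow a(t_0)$, because $a'(t_0)=0$. So these lines and their mirror images reach the whole level. The second formula has an analytic inverse $p_t(s)>0$ on $s>|t-t_0|$, which tends to zero at the left endpoint. Along each half of the level, $|d\theta/ds|=1/p_t(s)$.

Finitely many functions $1/p_t$ with distinct values of $|t-t_0|$ are linearly independent on any set of positive measure where all are defined. Indeed, a relation extends analytically down to the largest $|t-t_0|$ occurring in it, where exactly one term blows up.

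Let $J$ be a short open interval of regular levels on which $C$ is injective. The levels with colors in $C(J)$ form the disjoint $G$-translates of $J$. Finitely many meet $D\cup D'$; write them as $t_i(t)=\pm t+\alpha_i$, $t\in J$. Let $m(t,s)\in\{0,1,2\}$ count the points of $D$ on level $t$ at distance $s$ from $o$, and define $m'$ from $D'$. Since $a(t_i)=a(t)$, equation (4) gives, for almost all $(t,s)$,

$$\sum_{i:\,|t_i-t_0|<s}\frac{m(t_i,s)-m'(t_i,s)}{p_{t_i}(s)}=0.$$

Except at finitely many $t$, two of the numbers $|t_i-t_0|$ coincide only if $\iota\in G$ exchanges the two levels. In that case their functions $p_{t_i}$ agree, and we merge the terms. The coefficients take finitely many values, so linear independence makes them vanish almost everywhere. This is (6). ∎

**Two tori.** Suppose $\Gamma$ and $\Gamma'$ consist of translations. They have equal covolume in the coordinate plane, because the surfaces have equal area. For a translation $v\in G$, put $\|v\|=d(o,o+v)$.

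For $v\ne0$, all points $o+kv$, $k\in\mathbb Z$, lie on one minimizing geodesic. This is either a gradient line from Lemma A.6 or the level $t_0$, and it stays within bounded coordinate distance of $o+\mathbb Rv$. Hence $\|kv\|=|k|\|v\|$. For independent $u,v$, the corresponding broken path has a corner, so $\|u+v\|<\|u\|+\|v\|$.

Let $u$ be a shortest nonzero vector of either lattice, and let $v$ be a shortest one outside $\mathbb Zu$. Then $(u,v)$ is a basis. Otherwise the lattice contains $\xi u+\zeta v$ with rational $|\xi|\le\frac12$ and $0<|\zeta|\le\frac12$. Clearing denominators shows that this vector is shorter than $v$.

Let $H\subset\Gamma\cap\Gamma'$ be a proper subgroup of $\Gamma$. By (6), the open sets $G_oW_{\Gamma,H}(o)$ and $G_oW_{\Gamma',H}(o)$ have the same closure. Lemma A.3 gives the following: *if $v$ is shortest in $\Gamma\setminus H$, then $v$ or $\sigma v$ is shortest in $\Gamma'\setminus H$.*

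Apply this with $H=1$. We may replace $\pi'$ by $\pi'\sigma$, as $\sigma$ fixes the base point, and so assume that the lattices share a shortest vector $u$. Applying it again with $H=\mathbb Zu$ gives $\Gamma=\langle u,v\rangle$ and either $\Gamma'=\Gamma$ or $\Gamma'=\langle u,\sigma v\rangle$. In the second case, equal covolume means

$$|u_tv_\theta-u_\theta v_t|=|u_tv_\theta+u_\theta v_t|.$$

So one of the four coordinates is zero, and $\sigma u=\pm u$ or $\sigma v=\pm v$. Thus $\Gamma'$ is $\Gamma$ or $\sigma\Gamma\sigma$. Replacing $\pi'$ by $\pi'\sigma$ if necessary gives $\Gamma'=\Gamma$.

**A Klein bottle.** Finally, suppose one deck group, say $\Gamma$, reverses $t$. The $\theta$-displacement is a homomorphism on $\Gamma$. Its image is discrete, because twice any displacement is realized by a pure $\theta$-translation in $\Gamma$. Write the image as $b\mathbb Z$ with $b>0$. Since the action is free and cocompact, the kernel is generated by a translation $(T,0)$ with $T>0$.

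Thus $\Gamma$ is generated by $(T,0)$ and a glide $\gamma(t,\theta)=(\alpha-t,\theta+b)$. Its translation subgroup is $\Lambda=T\mathbb Z\times2b\mathbb Z$. Its glide axes are the levels in $A=\alpha/2+(T/2)\mathbb Z$.

Put $\beta(y)=d(y,y+(0,b))$. Suppose $g\in G$ is a glide whose axis is a level not containing $y$, with $\theta$-displacement $b'$ satisfying $|b'|\ge b$. Then

$$d(y,gy)>d(y,y+(0,b'))\ge\beta(y).\tag{7}$$

For the first inequality, reflection in the axis is an isometry, so the axis is a geodesic. A minimizing segment from $y$ to $gy$ crosses it transversally. Reflecting the remainder gives a path to $y+(0,b')$ with a corner. The second inequality holds because contracting $\theta$ does not increase lengths.

By (7), the axes of $\Gamma$ form exactly the set $\{\delta_{\Gamma,\Lambda}\le\beta\}$. The group $G$ normalizes $\Lambda$ and preserves $\beta$. By Lemma A.4(ii), it preserves $A$, and hence normalizes $\Gamma$.

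It follows that $D$ is $G_o$-invariant, so (6) gives $D'=D$. Lemma A.4(iii) gives $\Gamma'\subset\Gamma G_o$.

Suppose $\Gamma'\ne\Gamma$. Since $\Gamma'$ does not reverse $\theta$ and the areas agree, we have $\iota\in G$, and $\Gamma'$ has index two in $\Gamma\cup\Gamma\iota$. It contains no reflection. It therefore contains $(T,0)$, omits $\gamma$, and contains the translation $\gamma\iota=(\tau,b)$. As this translation preserves $A$, we have $\tau\in(T/2)\mathbb Z$. Consequently,

$$\Gamma'=\Lambda\cup\big(\Lambda+(\tau,b)\big).$$

If $\tau\in T\mathbb Z$, then $(0,b)\in\Gamma'$. Off the axes, this gives $\delta_{\Gamma',\Lambda}\le\beta<\delta_{\Gamma,\Lambda}$.

Otherwise, take $y$ on an axis. Each element of $\Gamma'\setminus\Lambda$ moves $y$ to a different level. Precomposing it with reflection in the axis through $y$ gives a glide with the same effect on $y$, to which (7) applies. Hence $\delta_{\Gamma',\Lambda}(y)>\beta(y)\ge\delta_{\Gamma,\Lambda}(y)$.

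Both alternatives contradict Lemma A.4(i). So $\Gamma'=\Gamma$, which completes the proof of Theorem 4.1. ∎
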